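# On the Convergence of Doubly Stochastic PDHG along a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly stochastic primal–dual hybrid gradient method (DSPDHG) draws its primal and dual blocks independently and extrapolates with the weights $1/p_j-1$ and $1/q_i$. We ask what replaces these weights when the blocks are visited along an arbitrary irreducible Markov chain. The answer is a sum rule: after normalization, the two weights of each coupled pair of blocks add up to the commute time of that pair. Under this rule we prove almost sure convergence, an $\mathcal O(1/K)$ rate for the expected restricted gap, and linear convergence under growth conditions. For a random walk on a bounded-degree coupling graph, the step sizes depend on neither the number of blocks nor the mixing time. A variant with one stored vector per coupled pair has the same convergence and gap guarantees without computing commute times. Finally, we characterize, up to a boundary case, all weights that are stable for small step sizes.

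## 1 Introduction

Randomized versions of the primal–dual hybrid gradient (PDHG) method [7] solve problems of the form
$$
\min_x\max_y\ \Phi(x,y):=\sum_{j=1}^m g_j(x_j)+\sum_{i,j}\langle A_{ij}x_j,y_i\rangle-\sum_{i=1}^n f_i^*(y_i) \tag{1}
$$
a few blocks at a time. Stochastic PDHG [6, 1] samples dual blocks. The DSPDHG method of Xiao and Liu [17] samples on both sides, with probabilities $p_j$ and $q_i$. It extrapolates primal increments by $1/p_j-1$ and dual increments by $1/q_i$.

These weights come from an unbiasedness argument that needs the two samplings to be independent. With one block drawn on each side and a sparse $A$, independence is costly. Consecutive blocks are rarely coupled, so the extrapolation rarely has any effect. It is amplified to compensate, and the step sizes in [17] shrink with the number of blocks. It would be more natural to move from each block to one that is coupled to it. *What should the extrapolation be when each block is drawn depending on the previous one?*

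We answer this question for every irreducible Markov chain on the $m+n$ blocks. The chain need not be reversible or aperiodic, and it need not alternate between the two sides. The number $(1/p_j-1)+1/q_i$ turns out to be half of the expected time to travel from block $j$ to block $i$ and back, and this is the property that generalizes.

The obstacle is that the updates are biased, and without strong convexity there is no contraction to absorb the bias. We cancel it exactly with a quadratic form built from hitting times. The coefficient of each coupled pair in this form is bounded by the commute time of that pair, wherever the chain currently is. The results are as follows.

**General convex problems.** Under the sum rule and local step-size conditions, the iterates converge almost surely and the expected restricted gap is $\mathcal O(1/K)$ (Theorem 4.6). For a random walk on a bounded-degree coupling graph with $N$ blocks, the constant scales as $N\sqrt{R_{\max}}$, where $R_{\max}$ is the largest effective resistance. This is of order $N$ on expanders and three-dimensional grids. The single-block bound of [17] scales as $N^2$.

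**Linear convergence.** Restarting gives a linear rate under smoothed quadratic growth. Under strong convexity no restart is needed, and the hitting time is added to the condition number rather than multiplied by it (Theorems 5.1 and 5.2).

**All stable weights.** The defect in the sum rule must have the form $a_u+a_v$, where $a_v$ is at least minus half the mean return time to $v$. Strict inequalities are sufficient (Theorem 6.1).

**Related work.** The two-sided methods in [17, 12] use independent draws. Sun, Sun, Xu and Yin [15] analyze Markov chain coordinate descent for minimization, with rates involving the mixing time, and list a primal–dual version as future work. Walkman [14] and the variance-reduced method of Even [10] treat finite sums of smooth losses, and [10] identifies the role of hitting times there. Beznosikov et al. [5] treat variational inequalities with Markovian noise through batches tied to the mixing time. For $m=n=1$, Banert, Upadhyaya and Giselsson [3] and Upadhyaya [16] show that PDHG converges with small steps exactly when its extrapolation parameter is positive. Theorem 6.1 extends that threshold to every chain and coupling pattern, and borrows their idea of including a multiple of the gap in the Lyapunov function. Correcting Markovian bias through a Poisson equation is classical [4]. We are not aware of an earlier connection between extrapolation and commute times.

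Section 2 fixes notation and Section 3 presents the algorithm. Sections 4 and 5 prove the sublinear and linear rates. Section 6 characterizes the stable weights, and Section 7 gives examples.

## 2 Preliminaries

### 2.1 Problem formulation

All spaces are finite-dimensional and Euclidean. The letter $j$ denotes a primal block, $i$ a dual block, and $u,v,c$ blocks of either kind. Put $N=m+n$, $z=(x,y)$, $h_j=g_j$, $h_i=f_i^*$, $h(z)=\sum_vh_v(z_v)$, and
$$
B=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.
$$
The saddle points are the solutions of $0\in\partial h(z)+Bz$. We fix a bipartite *coupling graph* $\mathcal G$, with edges $i\sim j$, such that $A_{ij}=0$ unless $i\sim j$.

**Assumption 2.1.** Each $h_v$ is proper, closed and convex, and the saddle-point set $\mathcal Z^\star$ is nonempty.

This assumption is in force throughout.

### 2.2 Markov samplings

Let $(v_k)_{k\ge0}$ be an irreducible Markov chain on the blocks, with fixed $v_0$, transition matrix $P$, stationary law $\pi$ and natural filtration $(\mathcal F_k)$. Put $w_v=1/\pi_v$. Let $t_{uv}$ be the mean hitting time of $v$ from $u$, with $t_{vv}=0$, and let $t^+_{uv}$ be the mean of the first positive time at $v$. The *commute time* is $C_{uv}=t_{uv}+t_{vu}$.

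We use the following facts, valid for all finite irreducible chains [2, Chapter 2].

- **(F1)** $t^+_{uv}=1+\sum_cP_{uc}t_{cv}=t_{uv}+w_v\mathbf 1\{u=v\}$, and $t_{cv}\le t_{cu}+t_{uv}$.
- **(F2)** Starting from $u\ne v$, the number of visits to $u$ before reaching $v$, including the start, is geometric with mean $\pi_uC_{uv}$.

Define
$$
t_*=\max_{u,v}t^+_{uv},\qquad \chi=t_*\pi_{\max},\qquad \nu=\max_{u\sim v}\pi_uC_{uv}.
$$
Then $t_*\ge2$ and $\chi,\nu\ge1$.

Let $\ell_v(k)$ be the last visit to $v$ in $[1,k]$, or $0$ if there is none. Let $T_v(\ell)$ be the first visit to $v$ after time $\ell$. The cover time $T$ is the first $k$ for which $v_1,\dots,v_k$ include all blocks. Matthews' bound [2] gives $\mathbb ET=\mathcal O(t_*\log N)$.

### 2.3 Weighted metrics and gap functionals

For step sizes $\tau_v>0$, set
$$
\|z\|_V^2=\sum_v\frac{\|z_v\|^2}{\pi_v\tau_v},\qquad \beta_{uv}=\sqrt{\pi_u\tau_u\pi_v\tau_v}\,\|B_{vu}\|.
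$$
The gap kernel is
$$
H(\bar z,z)=\Phi(\bar x,y)-\Phi(x,\bar y)=h(\bar z)-h(z)+\langle B\bar z,\bar z-z\rangle,
$$
which is convex in $\bar z$. As in [17], the restricted and smoothed gaps are
$$
G_{\mathcal B}(\bar z)=\sup_{z\in\mathcal B}H(\bar z,z),\qquad G_\mu(\bar z,\dot z)=\sup_z\Big\{H(\bar z,z)-\frac\mu2\|z-\dot z\|_V^2\Big\}.
$$

## 3 The Markov DSPDHG Algorithm

Write $\Delta^k=z^k-z^{k-1}$ and $\Delta^0=0$.

> **Algorithm 3.1.** Choose $z^0$. For $k=1,2,\dots$:
>
> 1. Draw $v=v_k$ from $P(v_{k-1},\cdot)$.
> 2. Form an extrapolation term $e^k$, supported on block $v$, by Rule I or Rule II.
> 3. Set $z_v^k=\operatorname{prox}_{\tau_vh_v}\big(z_v^{k-1}-\tau_v(Bz^{k-1})_v-e_v^k\big)$ and keep all other blocks.

**Rule I (last increment).** Given real weights $\theta_{uv}$, take $e_v^k=\tau_v\theta_{uv}B_{vu}\Delta_u^{k-1}$ with $u=v_{k-1}$. DSPDHG with one block per side has this form.

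**Rule II (last two versions).** For each edge $i\sim j$, store a vector $d_{ij}$, initially zero. When $j$ is updated, set $d_{ij}\leftarrow\Delta_j^k$ if $i$ has been updated since the previous update of $j$. Otherwise set $d_{ij}\leftarrow d_{ij}+\Delta_j^k$. Take $e^k=0$ at primal blocks and $e_i^k=\tau_i\sum_{j\sim i}B_{ij}d_{ij}$ at dual blocks.

Under Rule II, each dual block uses $2x_j-x_j^{\rm old}$, where $x_j^{\rm old}$ is the previous version of $x_j$ that it has seen. The rule involves no information about $P$.

### 3.1 The sum rule and step-size conditions

For Rule I, put $\rho_{uv}=w_vP_{uv}\theta_{uv}$. For Rule II, put $\rho_{ji}=C_{ij}$ and $\rho_{ij}=0$; Lemma 3.4 justifies this choice. Define
$$
\gamma_2=\big\|(C_{uv}\beta_{uv})_{u,v}\big\|_{2\to2},\qquad
\gamma_1=\begin{cases}\max_{P_{uv}>0}|\rho_{uv}|\beta_{uv}/P_{uv}&\text{for Rule I},\\ 2\nu\gamma_2&\text{for Rule II}.\end{cases}
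$$

**Assumption 3.2.** We have $\gamma_1,\gamma_2\le\frac14$. The $\rho_{uv}$ are nonnegative and satisfy the *sum rule*
$$
\rho_{uv}+\rho_{vu}=C_{uv}\qquad(u\sim v). \tag{2}
$$

Rule I can satisfy (2) whenever the chain crosses each edge in at least one direction. Rule II satisfies it for every chain.

**Normalization.** The substitution $z_v\mapsto z_v/\sqrt{\pi_v\tau_v}$ preserves the algorithm and both rules. In all proofs we therefore assume
$$
\tau_v=w_v,\qquad \|\cdot\|_V=\|\cdot\|,\qquad \|B_{vu}\|=\beta_{uv}.
$$
Define block operators $\Theta$ and $S$ by $\Theta_{vu}=\rho_{uv}B_{vu}$ and $S_{vu}=(\rho_{uv}-t_{uv})B_{vu}$. Let
$$
D_u(K)^2=\mathbb E\sum_{k\le K}\|\Delta_u^k\|^2,\qquad D(K)^2=\sum_uD_u(K)^2,
$$
and omit $K$ when it is infinite. Up to any fixed time the iterates take finitely many values, so they are integrable.

### 3.2 Two estimates on the increments

Call a nonnegative adapted sequence $(\alpha_k)$ *$v$-admissible* if
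$$
\mathbb E\Big[\sum_{\ell\le k<T_v(\ell)}\alpha_k\,\Big|\,\mathcal F_\ell\Big]\le t^+_{v_\ell v}\qquad\text{for all }\ell .
$$
The constant sequence $1$ is an example. The first estimate is a Hardy inequality for $\Delta_{uv}^k:=z_u^k-z_u^{\ell_v(k)}$, the change in block $u$ that block $v$ has not yet seen.

**Lemma 3.3.** *Fix $u\ne v$ and put $\omega_\ell=2\|\Delta_{uv}^\ell\|\|\Delta_u^\ell\|$. For $K\le\infty$ and every $v$-admissible $(\alpha_k)$,*
$$
\|\Delta_{uv}^k\|^2\le\sum_{\ell_v(k)<\ell\le k}\omega_\ell,\qquad
\mathbb E\sum_{\ell\le K}\omega_\ell\le4\pi_uC_{uv}D_u(K)^2,
$$
$$
\mathbb E\sum_{k\le K}\alpha_k\|\Delta_{uv}^k\|^2\le4\pi_uC_{uv}^2D_u(K)^2 .
$$

*Proof.* The first inequality follows by summing $\|a\|^2-\|a-b\|^2\le2\|a\|\|b\|$.

Let $K<\infty$ and $X^2=\mathbb E\sum_{k\le K}\mathbf 1\{v_k=u\}\|\Delta_{uv}^k\|^2$. When the first inequality is inserted, each $\omega_\ell$ is counted at most once per visit to $u$ in $[\ell,T_v(\ell))$. Also $\omega_\ell=0$ unless $v_\ell=u$. By (F2) and Cauchy–Schwarz,
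$$
X^2\le\pi_uC_{uv}\,\mathbb E\sum_{\ell\le K}\omega_\ell,\qquad \mathbb E\sum_{\ell\le K}\omega_\ell\le2XD_u(K).
$$
These give the second inequality. In the third, the total weight multiplying $\omega_\ell$ has conditional mean at most $t_{uv}\le C_{uv}$. Monotone convergence covers $K=\infty$. ∎

The second estimate concerns the extrapolation $\kappa^k$ that past increments are still expected to produce.

**Lemma 3.4.** *For either rule there are adapted sequences $\kappa^k,\hat\kappa^k$, with $\kappa^0=0$, such that*
$$
\kappa^k=\hat\kappa^k+\Theta\Delta^k-e^k,\qquad \mathbb E[\hat\kappa^k\mid\mathcal F_{k-1}]=\kappa^{k-1}. \tag{3}
$$
*With $\eta^k=\hat\kappa^k-\kappa^{k-1}$, each of*
$$
\mathbb E\sum_{k\le K}\|\hat\kappa^k_{v_k}\|^2,\qquad \mathbb E\sum_{k\le K}\|e^k\|^2,\qquad \mathbb E\sum_{k\le K}\|\eta^k\|^2,\qquad \mathbb E\max_{k\le K}\|\kappa^k\|^2
$$
*is at most $\gamma_1^2D(K)^2$. If $D<\infty$, then $\kappa^k\to0$ almost surely.*

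*Proof.* **Rule I.** Take $\hat\kappa^k=e^k$ and $\kappa^k=\Theta\Delta^k=\mathbb E[e^{k+1}\mid\mathcal F_k]$. Then
$$
\|e^k\|\le\gamma_1\|\Delta^{k-1}\|,\qquad\|\kappa^k\|\le\gamma_1\|\Delta^k\|, \tag{4}
$$
and $\eta^k$ is the conditionally centered $e^k$. All claims follow.

**Rule II.** Fix $i\sim j$. Write $C=C_{ij}$, and write $d^k$ for $d_{ij}$ after iteration $k$. Let $\psi(c)$ be the probability of reaching $i$ before $j$ from $c$, so that $\psi(i)=1$ and $\psi(j)=0$. Then $P\psi=\psi$ outside $\{i,j\}$, and $(P\psi)(i)=1-w_i/C$ by (F2).

If the last visit to $\{i,j\}$ in $[1,k]$ was to $i$, put $\psi^k=(P\psi)(v_k)$ and $\hat\psi^{k+1}=\psi(v_{k+1})$. Otherwise put $\psi^k=\hat\psi^{k+1}=1$. Define
$$
\kappa_{ij}^k=C\psi^kd^k,\qquad\hat\kappa_{ij}^k=C\hat\psi^kd^{k-1}.
$$
Then $\mathbb E[\hat\kappa_{ij}^k\mid\mathcal F_{k-1}]=\kappa_{ij}^{k-1}$, and
$$
\kappa_{ij}^k=\hat\kappa_{ij}^k+C\Delta_j^k-w_id^{k-1}\mathbf 1\{v_k=i\}.
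$$
Indeed, at a visit to $j$, $\hat\psi^k$ is $0$ if $d_{ij}$ is reset and $1$ otherwise. At a visit to $i$, $\hat\psi^k=1$ and $\psi^k=1-w_i/C$. At other times $\psi^k=\hat\psi^k$. Hence (3) holds for $\kappa_i^k=\sum_jB_{ij}\kappa_{ij}^k$ and $\kappa_j^k=0$, with $\hat\kappa^k$ defined likewise.

The subsequence of visits to $\{i,j\}$ splits into alternating maximal $i$-runs and $j$-runs. Apply Lemma 3.3 with $(u,v)=(j,i)$, and let $\Omega=\sum_{\ell\le K}\omega_\ell$, so that $\mathbb E\Omega\le4\nu D_j(K)^2$. The value $\|d^k\|^2$ is at most the sum of $\omega_\ell$ over the latest $j$-run. Therefore $\Omega$ bounds both $\max_{k\le K}\|d^k\|^2$ and the sum of $\|d\|^2$ over the $i$-runs that start by time $K$. Also $d^k\to0$ almost surely if $D<\infty$.

Condition on the past at the start of an $i$-run. Its length $L$ is geometric with mean $\pi_iC\le\nu$. From then until the next visit to $j$, the martingale differences $\hat\psi^k-\psi^{k-1}$ sum to $L/(\pi_iC)-1$, which has variance at most $1$. Outside these stretches they vanish.

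Since $w_i\le C$, the four quantities in the lemma, formed for this edge before applying $B_{ij}$, are each at most
$$
\nu C^2\,\mathbb E\Omega\le\big(2\nu C_{ij}D_j(K)\big)^2 .
$$
Minkowski's inequality in $j$ and summation over $i$ give $(2\nu\gamma_2)^2D(K)^2$. ∎

## 4 General Convex Convergence

Fix $z^\star\in\mathcal Z^\star$, and put $\xi^k=z^k-z^\star$ and $d_0=\|\xi^0\|_V$. The convex functions
$$
b_v(z_v)=h_v(z_v)-h_v(z_v^\star)+\langle(Bz^\star)_v,z_v-z_v^\star\rangle
$$
are nonnegative and vanish at $z_v^\star$. Since $B_{vv}=0$, the proximal step at $v=v_k$ gives
$$
s_v^k:=-\pi_v(\Delta_v^k+e_v^k)-(B\xi^k)_v\in\partial b_v(z_v^k). \tag{5}
$$
Set $s_u^k=s_u^{k-1}$ for the other blocks already visited. By convexity,
$$
M_k:=\langle s_v^k,\xi_v^k\rangle\ge b_v(z_v^k)\ge0 .
$$

### 4.1 Lyapunov function

For use in Section 6, we allow a defect in the sum rule of the form
$$
\delta_{uv}:=\rho_{uv}+\rho_{vu}-C_{uv}=a_u+a_v\qquad(u\sim v). \tag{6}
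$$
Under Assumption 3.2 we take $a=0$. Define
$$
\phi_{uv}(c)=t_{cv}-t_{cu}-t_{uv}+\rho_{uv}-a_u,\qquad
\Psi_c(\xi)=\frac12\sum_{(u,v):\,u\sim v}\phi_{uv}(c)\langle\xi_v,B_{vu}\xi_u\rangle,
$$
where the sum is over ordered pairs. Let $\Psi_c^+=\sum_{c'}P_{cc'}\Psi_{c'}$ and
$$
L_k=\tfrac12\|\xi^k\|^2+\Psi_{v_k}^+(\xi^k)-\langle\xi^k,\kappa^k\rangle .
$$

**Lemma 4.1.** *If (6) holds, then*
$$
\mathbb E\Big[L_k+\tfrac12\|\Delta^k\|^2+w_{v_k}M_k+\langle\Delta^k,\hat\kappa^k\rangle-a_{v_k}\langle B\xi^k,\Delta^k\rangle\,\Big|\,\mathcal F_{k-1}\Big]=L_{k-1}. \tag{7}
$$

*Proof.* By (6), $\phi_{uv}=-\phi_{vu}$, so the two orientations of an edge contribute equally to $\Psi_c$. We have $\phi_{uv}(u)=\rho_{uv}-a_u$, and (F1) gives
$$
(P\phi_{uv})(c)=\phi_{uv}(c)+w_v\mathbf 1\{c=v\}-w_u\mathbf 1\{c=u\}.
$$
Consequently, for $v=v_k$,
$$
\begin{aligned}
\Psi_v^+(\xi^k)&=\Psi_v(\xi^k)+w_v\langle\xi_v^k,(B\xi^k)_v\rangle,\\
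\Psi_v(\xi^k)&=\Psi_v(\xi^{k-1})+\langle\xi^k,\Theta\Delta^k\rangle+a_v\langle B\xi^k,\Delta^k\rangle .
\end{aligned}
$$
Taking the inner product of (5) with $w_v\xi_v^k$ gives
$$
\tfrac12\|\xi^k\|^2-\tfrac12\|\xi^{k-1}\|^2+\tfrac12\|\Delta^k\|^2+w_vM_k=-w_v\langle\xi_v^k,(B\xi^k)_v\rangle-\langle\xi^k,e^k\rangle .
$$
Add these three identities and use $\Theta\Delta^k-e^k=\kappa^k-\hat\kappa^k$. The expression inside the expectation in (7) becomes
$$
\tfrac12\|\xi^{k-1}\|^2+\Psi_{v_k}(\xi^{k-1})-\langle\xi^{k-1},\hat\kappa^k\rangle,
$$
whose conditional expectation is $L_{k-1}$. ∎

**Lemma 4.2.** *Under Assumption 3.2, for every almost surely finite stopping time $J$,*
$$
D^2\le5d_0^2,\qquad\mathbb E\sum_kw_{v_k}M_k\le d_0^2,\qquad\mathbb E\|\xi^J\|^2\le10d_0^2 .
$$

*Proof.* The triangle inequality in (F1) gives $-\rho_{vu}\le\phi_{uv}(c)\le\rho_{uv}$ for every $c$. Thus $|\phi_{uv}(c)|\le C_{uv}$, and $\gamma_2\le\frac14$ yields
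$$
|\Psi_c^+(\xi)|\le\tfrac18\|\xi\|^2,\qquad L_k\ge\tfrac14\|\xi^k\|^2-2\|\kappa^k\|^2 . \tag{8}
$$
Sum (7) up to a stopping time $J\le K$. By Lemma 3.4, Cauchy–Schwarz and $\gamma_1+2\gamma_1^2\le\frac38$,
$$
\tfrac14\mathbb E\|\xi^J\|^2+\mathbb E\sum_{k\le J}\big(\tfrac12\|\Delta^k\|^2+w_{v_k}M_k\big)\le\tfrac58d_0^2+\tfrac38D(K)^2 .
$$
Taking $J=K$ proves the first two bounds. The third then follows for bounded $J$, and in general by Fatou's lemma. ∎

### 4.2 Residual bounds

For $k\ge T$, define $r^k=s^k+B\xi^k\in\partial h(z^k)+Bz^k$. By (5),
$$
r_v^k=-\pi_v(\Delta_v^\ell+e_v^\ell)+\sum_{u\sim v}B_{vu}\Delta_{uv}^k,\qquad\ell=\ell_v(k). \tag{9}
$$

**Lemma 4.3.** *Under Assumption 3.2, if $(\alpha_k^v)$ is $v$-admissible for each $v$, then*
$$
\mathbb E\sum_{k\ge T}\sum_v\alpha_k^v\|r_v^k\|^2\le16\pi_{\max}d_0^2 .
$$

*Proof.* We estimate the two parts of (9) in the weighted $L^2$ seminorm on the left. The first part stays unchanged until the next visit to $v$, and the weights accumulated meanwhile have conditional mean at most $w_v$. It therefore contributes at most $\sqrt{\pi_{\max}}(1+\gamma_1)D$. By Lemma 3.3 and Minkowski's inequality, the second contributes at most
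$$
\Big(\sum_v\Big(\sum_u2\sqrt{\pi_u}\,C_{uv}\beta_{uv}D_u\Big)^2\Big)^{1/2}\le2\sqrt{\pi_{\max}}\,\gamma_2D .
$$
Finally, $(7/4)^2\cdot5\le16$. ∎

Let $\Xi^k$ be the block-diagonal operator with scalar entries
$$
\Xi_v^k=t_{v_kv}-t^+_{v_{k-1}v}+1 .
$$
These are martingale differences by (F1). Set
$$
Y_v^k=t^+_{v_kv}\,r_v^k,\qquad U^k=(I+S)z^k+Y^k-\kappa^k .
$$
Checking the cases $v=v_k$ and $v\ne v_k$ separately gives
$$
Y_v^k=t_{v_kv}r_v^{k-1}+\big((\Theta-S-I)\Delta^k-e^k\big)_v .
$$
Together with (3), this proves, for arbitrary weights,
$$
U^k-U^{k-1}=-r^{k-1}+\Xi^kr^{k-1}-\eta^k . \tag{10}
$$
The sum rule makes $I+S$ symmetric. Thus (10) is a Markov counterpart of the proximal-point interpretation of PDHG [13].

**Lemma 4.4.** *Under Assumption 3.2, the sum $\Sigma=\sum_{k=T}^{T+K-1}r^k$ satisfies $(\mathbb E\|\Sigma\|^2)^{1/2}\le24\sqrt\chi\,d_0$ for all $K\ge1$.*

*Proof.* We first exhibit two $v$-admissible sequences.

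For a stopping time $J$, take $\alpha_k=\mathbf 1\{k=J\}(t^+_{v_kv})^2/t_*$. On $\{\ell\le J<T_v(\ell)\}$ we have $\alpha_J\le t^+_{v_Jv}=\mathbb E[T_v(\ell)-J\mid\mathcal F_J]$, which gives admissibility.

Next take $\alpha_k=\mathbb E[(\Xi_v^{k+1})^2\mid\mathcal F_k]/(2t_*)$. The differences $\Xi_v^{k+1}$ over $\ell\le k<T_v(\ell)$ sum to $T_v(\ell)-\ell-t^+_{v_\ell v}$. Their conditional expected sum of squares is thus at most
$$
\mathbb E[(T_v(\ell)-\ell)^2\mid\mathcal F_\ell]\le2\,\mathbb E\Big[\sum_{\ell\le k<T_v(\ell)}(T_v(\ell)-k)\,\Big|\,\mathcal F_\ell\Big]\le2t_*t^+_{v_\ell v},
$$
as required.

Now sum (10) over $T<k\le T+K$ and bound each term in $L^2$.

- By Lemma 4.3, $Y^T$ and $Y^{T+K}$ contribute at most $4\sqrt\chi\,d_0$ each. The martingale $\sum\Xi^kr^{k-1}$ contributes at most $4\sqrt{2\chi}\,d_0$.
- Since $|\rho_{uv}-t_{uv}|\le C_{uv}$, we have $\|S\|\le\gamma_2$. Hence $(I+S)(z^{T+K}-z^T)$ contributes at most $\frac52\sqrt{10}\,d_0$.
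- By Lemma 3.4, $\kappa^T$, $\kappa^{T+K}$ and $\sum\eta^k$ contribute at most $\frac14\sqrt5\,d_0$ each.

The total is at most $(14\sqrt\chi+10)d_0$. ∎

### 4.3 Almost sure convergence and ergodic $\mathcal O(1/K)$ rate

The next lemma follows the usual stochastic Fejér argument [9].

**Lemma 4.5.** *Suppose that (8) holds, that $D<\infty$, and that $L_k$ converges almost surely for each $z^\star\in\mathcal Z^\star$. Then $z^k$ converges almost surely to a saddle point.*

*Proof.* Every block is visited infinitely often. By Lemmas 3.3 and 3.4, the vectors $\Delta^k,e^k,\kappa^k,\Delta_{uv}^k$ tend to zero almost surely. By (9), so does $r^k$. By (8), the iterates are bounded. Their cluster points are saddle points because $\partial h+B$ has closed graph.

Almost surely, $L_k$ converges for all $z^\star$ in a countable dense subset of $\mathcal Z^\star$. Along a bounded trajectory, $L_k$ is locally Lipschitz in $z^\star$ uniformly in $k$, so it converges for every $z^\star\in\mathcal Z^\star$. Choose $z^\star$ to be a cluster point. Then the limit of $L_k$ is zero, and (8) gives $z^k\to z^\star$. ∎

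We also use a consequence of Doob's supermartingale convergence theorem.

- **(F3)** Suppose $\mathbb E[X_k-\epsilon_k\mid\mathcal F_{k-1}]\le X_{k-1}$, where $\epsilon_k\ge0$, $\sum_k\mathbb E\epsilon_k<\infty$ and $\sup_k\mathbb EX_k^-<\infty$. Then $X_k$ converges almost surely to a finite limit.

Define the ergodic average after the cover time by $Z^K=\frac1K\sum_{k=T}^{T+K-1}z^k$.

**Theorem 4.6.** *Suppose Assumption 3.2 holds, with either rule. Then $z^k$ converges almost surely to a saddle point. For all $K\ge1$, bounded $\mathcal B$ and $\mu>0$,*
$$
\mathbb E\,G_{\mathcal B}(Z^K)\le\frac{d_0^2+24\sqrt\chi\,d_0\sup_{z\in\mathcal B}\|z-z^\star\|_V}{K}, \tag{11}
$$
$$
\mathbb E\,G_\mu(Z^K,z^\star)\le\Big(\frac1K+\frac{288\chi}{\mu K^2}\Big)d_0^2 . \tag{12}
$$

*Proof.* Apply (F3) to (7) with $\epsilon_k=|\langle\Delta^k,\hat\kappa^k\rangle|$. Its hypotheses follow from (8) and Lemmas 3.4 and 4.2. Lemma 4.5 then gives almost sure convergence.

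For $k\ge T$, convexity gives $H(z^k,z)\le\langle r^k,z^k-z\rangle$. Hence, for all $z$,
$$
K\,H(Z^K,z)\le\sum_{k=T}^{T+K-1}\langle r^k,\xi^k\rangle+\langle\Sigma,z^\star-z\rangle .
$$
Since $B$ is skew, $\langle r^k,\xi^k\rangle=\sum_vM_{\ell_v(k)}$. Each $M_\ell$ is counted only until the next return to $v_\ell$, so the first sum has expectation at most $\mathbb E\sum_\ell w_{v_\ell}M_\ell\le d_0^2$. Taking the supremum over $\mathcal B$ and using Lemma 4.4 proves (11). For (12), use
$$
\langle\Sigma/K,z^\star-z\rangle-\frac\mu2\|z-z^\star\|^2\le\frac{\|\Sigma\|^2}{2\mu K^2}. \qquad ∎
$$

**Remark 4.7.** The step-size conditions involve only the commute times of coupled pairs. The global quantity $t_*$ enters through the waiting time $T$ and the factor $\sqrt\chi$. It is absent from the bound on $\mathbb E\sum_{k\ge T}\|r^k\|^2$ in Lemma 4.3.

## 5 Linear Convergence

### 5.1 Restarted scheme under smoothed quadratic growth

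Let $\mathbf Z^{t+1}$ be the output $Z^K$ of Algorithm 3.1 started at $\mathbf Z^t$. At each restart the extrapolation memory is cleared, and the chain continues from its current state. We use the growth condition and restart argument of Fercoq [11].

**Theorem 5.1.** *Suppose Assumption 3.2 holds. Suppose also that, for some $\mu,\zeta>0$ and some set $\mathcal R$,*
$$
G_\mu(z,z^\star)\ge\zeta\operatorname{dist}_V(z,\mathcal Z^\star)^2\qquad(z\in\mathcal R,\ z^\star\in\mathcal Z^\star).
$$
*If $K\ge\max\{4/\zeta,\ 34\sqrt{\chi/(\mu\zeta)}\}$, then*
$$
\mathbb E\big[\operatorname{dist}_V(\mathbf Z^t,\mathcal Z^\star)^2\,\mathbf 1\{\mathbf Z^1,\dots,\mathbf Z^t\in\mathcal R\}\big]\le2^{-t}\operatorname{dist}_V(\mathbf Z^0,\mathcal Z^\star)^2 .
$$

*Proof.* Condition on the start of an epoch and let $z^\star$ be the projection of $\mathbf Z^t$ onto $\mathcal Z^\star$. The factor in (12) is at most $\zeta/2$. Moreover $G_\mu(\cdot,z^\star)\ge H(\cdot,z^\star)\ge0$ everywhere. The conditional expectation of $\operatorname{dist}_V(\mathbf Z^{t+1},\mathcal Z^\star)^2\mathbf 1\{\mathbf Z^{t+1}\in\mathcal R\}$ is therefore at most $\frac12\operatorname{dist}_V(\mathbf Z^t,\mathcal Z^\star)^2$. Iterate this inequality. ∎

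If the outer iterates stay in $\mathcal R$, as assumed in [17], the indicator can be dropped.

### 5.2 Strongly convex problems

**Theorem 5.2.** *Suppose Assumption 3.2 holds with Rule I, and $h$ is $\bar\mu$-strongly convex in $\|\cdot\|_V$. Put $K_0=\lceil10(t_*+1/\bar\mu)\rceil$. Without restarts,*
$$
\mathbb E\|z^k-z^\star\|_V^2\le3\cdot2^{-\lfloor k/K_0\rfloor}d_0^2 .
$$

*Proof.* Put $\mathcal L_k=L_k+\frac14\|\Delta^k\|^2$. From (4), (7) and (8),
$$
\tfrac14\|\xi^k\|^2\le\mathcal L_k\le\tfrac34\|\xi^k\|^2+\tfrac38\|\Delta^k\|^2,
$$
$$
\mathbb E[\mathcal L_k+w_{v_k}M_k\mid\mathcal F_{k-1}]\le\mathcal L_{k-1}-\tfrac18\|\Delta^{k-1}\|^2 .
$$
Thus $\mathbb E\mathcal L_k$ is nonincreasing and $\sum_{k\ge\ell}\mathbb E\|\Delta^k\|^2\le8\mathbb E\mathcal L_\ell$.

The value of block $v$ at time $\ell$ persists for at most $t_*$ steps in conditional mean. Each later value persists for $w_v$ steps in conditional mean. Since $M_k\ge\bar\mu\|\xi_{v_k}^k\|^2$,
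$$
\sum_{k\ge\ell}\mathbb E\|\xi^k\|^2\le t_*\mathbb E\|\xi^\ell\|^2+\frac1{\bar\mu}\mathbb E\sum_{k>\ell}w_{v_k}M_k\le\Big(4t_*+\frac1{\bar\mu}\Big)\mathbb E\mathcal L_\ell .
$$
Using $t_*\ge2$, we obtain
$$
K_0\,\mathbb E\mathcal L_{\ell+K_0}\le\sum_{k\ge\ell}\mathbb E\mathcal L_k\le5(t_*+1/\bar\mu)\,\mathbb E\mathcal L_\ell .
$$
So $\mathbb E\mathcal L_k$ halves every $K_0$ steps, and $\mathcal L_0\le\frac34d_0^2$. ∎

**Remark 5.3.** A halving time of order $t_*$ is unavoidable for any method that changes only the visited block. If $k<t_*/2$, then from some starting state some block stays unvisited for $k$ steps with probability greater than $\frac12$. Otherwise the Markov property would give $t_*\le2k$.

## 6 Characterization of the Stable Weights

We now consider Rule I with arbitrary real weights.

**Theorem 6.1.** *Fix $P$, $\mathcal G$ and $\theta$, and consider the linear system*
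$$
\frac{P_{uv}\theta_{uv}}{\pi_v}+\frac{P_{vu}\theta_{vu}}{\pi_u}=C_{uv}+a_u+a_v\qquad(u\sim v). \tag{13}
$$

*(a) Suppose (13) has a solution with $a_v>-\frac1{2\pi_v}$ for all $v$. Then there is $\varepsilon_0=\varepsilon_0(P,\mathcal G,\theta)>0$ with the following property. For every problem with coupling graph $\mathcal G$, all step sizes with $\max\beta_{uv}\le\varepsilon_0$, and every $z^0\in\operatorname{dom}\partial h$, the iterates are bounded in mean square and converge almost surely to a saddle point.*

*(b) Suppose (13) has no solution with $a_v\ge-\frac1{2\pi_v}$ for all $v$. Fix any positive vector $\tau^0$. Then there are a problem with coupling graph $\mathcal G$, scalar blocks and $h=0$, and a point $z^0$, such that $\mathbb E\|z^k\|^2$ grows exponentially for the step sizes $\varepsilon\tau^0$, for every sufficiently small $\varepsilon>0$.*

**Remark 6.2.** Start from weights satisfying (2) and change a single $\rho_{uv}$ on a cycle of $\mathcal G$, by any nonzero amount. Then (13) has no solution and part (b) applies. Approximate commute times are therefore not enough for Rule I, which is the reason for introducing Rule II.

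### 6.1 Sufficiency

*Proof of Theorem 6.1(a).* Put $\varepsilon=\max\beta_{uv}$. Constants in $\mathcal O(\cdot)$ depend only on $P,\mathcal G,\theta,a$. The constants $c_0,c_1$ may also depend on the problem and the initial data, but not on $K$. We have $\gamma_1=\mathcal O(\varepsilon)$, and (8) holds for small $\varepsilon$.

Choose $s_v^0\in\partial b_v(z_v^0)$, so that $r^k$ is defined for all $k\ge0$. When $\ell_v(k)=0$, formula (9) holds with $r_v^0$ as its first term.

For $v=v_k$, we have $(B\xi^k)_v=r_v^k-s_v^k=r_v^{k-1}-s_v^{k-1}$, and
$$
\langle s_v^{k-1},\Delta_v^k\rangle\le b_v(z_v^k)-b_v(z_v^{k-1})\le\langle s_v^k,\Delta_v^k\rangle .
$$
In the last term of (7), use the time-$k$ expressions if $a_v\ge0$ and the time-$(k-1)$ expressions if $a_v<0$. With $X_k=L_k+\sum_ua_ub_u(z_u^k)$, this gives
$$
\mathbb E\big[X_k+\tfrac12\|\Delta^k\|^2+w_vM_k-\epsilon_k\mid\mathcal F_{k-1}\big]\le X_{k-1}, \tag{14}
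$$
where
$$
\epsilon_k=\big((1+\pi_va_v^+)\|e^k\|+a_v^-\|r_v^{k-1}\|\big)\|\Delta^k\| .
$$
By (9), (4) and Lemma 3.3 with $\alpha_k=1$,
$$
\Big(\mathbb E\sum_{k\le K}\mathbf 1\{v_k=v\}\|r_v^{k-1}\|^2\Big)^{1/2}\le\|r_v^0\|+\pi_vD_v(K)+\mathcal O(\varepsilon)D(K).
$$
Put $\bar a=\max_v\pi_va_v^-<\frac12$. Cauchy–Schwarz yields
$$
\mathbb E\sum_{k\le K}\epsilon_k\le(\bar a+\mathcal O(\varepsilon))D(K)^2+c_0D(K).
$$
Once $v$ has been visited, $b_v(z_v^K)\le M_{\ell_v(K)}$. Since $a_v^-\le w_v/2$,
$$
X_K\ge\tfrac14\|\xi^K\|^2-2\|\kappa^K\|^2-\tfrac12\sum_{k\le K}w_{v_k}M_k-c_0 .
$$
Summing (14) now gives
$$
\tfrac14\mathbb E\|\xi^K\|^2+\big(\tfrac12-\bar a-\mathcal O(\varepsilon)\big)D(K)^2+\tfrac12\mathbb E\sum_{k\le K}w_{v_k}M_k\le c_1(1+D(K)).
$$
For small $\varepsilon$, all three terms on the left are therefore bounded uniformly in $K$. By (F3), $X_k$ converges almost surely. Also $b_v(z_v^k)\le M_{\ell_v(k)}\to0$, so $L_k$ converges. Lemma 4.5 completes the proof. ∎

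### 6.2 Necessity

Let the blocks be scalar and $h=0$. In the normalized variables, the step sizes $\varepsilon\tau^0$ correspond to $A=\varepsilon A_0$, $B=\varepsilon B_0$ and $S=\varepsilon S_0$. We may choose $A_0$ freely on the edges of $\mathcal G$.

Put $\bar t_v=\sum_c\pi_ct^+_{cv}$. For a unit vector $x$ supported on one side, define
$$
\Gamma(x)=1-2\sum_v\bar t_vx_v^2+\mathbb E_\pi\Big(\sum_v\Xi_v^1x_v^2\Big)^2,
$$
where $\mathbb E_\pi$ refers to $v_0\sim\pi$. By stationarity and (F1),
$$
\mathbb E_\pi(\Xi_v^1)^2=\sum_c\pi_c\big(t_{cv}^2-(t^+_{cv}-1)^2\big)=2\bar t_v-1-w_v .
$$
Thus $\Gamma$ is continuous and equals $-w_v$ at the $v$-th coordinate vector. With $\delta_{ij}=\rho_{ij}+\rho_{ji}-C_{ij}$, associate to a singular triple $A_0x=\sigma y$, $A_0^\top y=\sigma x$ of unit vectors the number
$$
\mathcal I=-\sigma\sum_{i\sim j}\delta_{ij}\,y_i(A_0)_{ij}x_j+\frac{\sigma^2}2\big(\Gamma(x)+\Gamma(y)\big). \tag{15}
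$$

**Lemma 6.3.** *Suppose $A_0$ is supported on a square submatrix whose singular values are positive and distinct, and $\mathcal I>0$ for one of its singular triples. Then, for some $z^0$, $\mathbb E\|z^k\|^2$ grows exponentially for all sufficiently small $\varepsilon>0$.*

*Proof.* Blocks outside the submatrix start and remain at zero, and we omit those coordinates. Let $(\sigma_l,x^l,y^l)$ be the singular triples. Let $\Pi_l$ project onto the span of $(x^l,0)$ and $(0,y^l)$. These projections commute with $B_0$.

We have $\|\Delta^k\|=\mathcal O(\varepsilon)(\|z^{k-1}\|+\|\Delta^{k-1}\|)$. By induction, $\|\Delta^k\|=\mathcal O(\varepsilon)\|z^k\|$ along every path, uniformly in $k$. Write $c=v_{k-1}$ and $z=z^{k-1}$. By (4), $\kappa^{k-1}$ and $\eta^k$ have norm $\mathcal O(\varepsilon^2)\|z\|$. Identity (10) holds for all $k\ge1$ with $r^k=Bz^k$. With $\mathsf T_c=\operatorname{diag}(t^+_{cv})_v$,
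$$
U^{k-1}=z+\varepsilon(S_0+\mathsf T_cB_0)z+\mathcal O(\varepsilon^2)\|z\| .
$$
Call the conditional expected increment of a process its drift. Since $\langle z,\Pi_lB_0z\rangle=0$, the drift of $\|\Pi_lU^k\|^2$ is $\varepsilon^2\mathcal Q_c^l(z)+\mathcal O(\varepsilon^3)\|z\|^2$, where
$$
\mathcal Q_c^l(z)=-2\langle(S_0+\mathsf T_cB_0)z,\Pi_lB_0z\rangle+\|\Pi_lB_0z\|^2+\mathbb E\big[\|\Pi_l\Xi^kB_0z\|^2\mid v_{k-1}=c\big].
$$
Let $\bar{\mathcal Q}^l=\sum_c\pi_c\mathcal Q_c^l$, and define
$$
\mathsf G_{ll'}=\tfrac12\big(\bar{\mathcal Q}^l(x^{l'},0)+\bar{\mathcal Q}^l(0,y^{l'})\big).
$$
For $l'\ne l$, only the last term of $\mathcal Q_c^l$ contributes, so $\mathsf G_{ll'}\ge0$. For $l'=l$, dropping the index, substitution gives
$$
\begin{aligned}
\bar{\mathcal Q}(x,0)&=-2\sigma\sum_{i\sim j}(\rho_{ji}-t_{ji})y_i(A_0)_{ij}x_j+\sigma^2\Gamma(y),\\
\bar{\mathcal Q}(0,y)&=-2\sigma\sum_{i\sim j}(\rho_{ij}-t_{ij})y_i(A_0)_{ij}x_j+\sigma^2\Gamma(x).
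\end{aligned}
$$
Hence $\mathsf G_{ll}$ is the number (15) for the $l$-th triple.

We next add two correctors. By irreducibility, there are quadratic forms $\mathcal U_c^l$ solving
$$
\mathcal U_c^l-\sum_{c'}P_{cc'}\mathcal U_{c'}^l=\mathcal Q_c^l-\bar{\mathcal Q}^l .
$$
The map $\mathcal W\mapsto\langle\nabla\mathcal W(z),B_0z\rangle$ on quadratic forms is a commutator with $B_0$, so it is skew-adjoint for the trace inner product. Because $B_0$ has simple nonzero eigenvalues, its kernel is spanned by the forms $\|\Pi_{l'}z\|^2$. The orthogonal projection of $\bar{\mathcal Q}^l$ onto this kernel is $\sum_{l'}\mathsf G_{ll'}\|\Pi_{l'}z\|^2$. There is therefore a quadratic form $\mathcal W^l$ with
$$
\langle\nabla\mathcal W^l(z),B_0z\rangle=\bar{\mathcal Q}^l(z)-\sum_{l'}\mathsf G_{ll'}\|\Pi_{l'}z\|^2 .
$$
Set
$$
F_k^l=\|\Pi_lU^k\|^2+\varepsilon\mathcal W^l(U^k)+\varepsilon^2\mathcal U_{v_k}^l(z^k)=\|\Pi_lz^k\|^2+\mathcal O(\varepsilon)\|z^k\|^2 .
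$$
By (10) and the two corrector equations, its drift is
$$
\varepsilon^2\sum_{l'}\mathsf G_{ll'}\|\Pi_{l'}z\|^2+\mathcal O(\varepsilon^3)\|z\|^2 .
$$

Take $l$ with $\mathsf G_{ll}>0$, and choose $\alpha\in(0,\mathsf G_{ll})$ that is not an eigenvalue of $\mathsf G$. Solve $\lambda^\top(\mathsf G-\alpha I)=\mathbf 1^\top$. Column $l$ of $\mathsf G-\alpha I$ is nonnegative, so some $\lambda_{l'}$ is positive. For small $\varepsilon$, the drift of $F_k=\sum_l\lambda_lF_k^l$ is
$$
\varepsilon^2\big(\alpha F_{k-1}+\|z\|^2\big)+\mathcal O(\varepsilon^3)\|z\|^2\ge\varepsilon^2\alpha F_{k-1}.
$$
Starting at $z^0=(x^{l'},0)$ gives $F_0>0$ and $\mathbb EF_k\ge(1+\alpha\varepsilon^2)^kF_0$. Since $|F_k|=\mathcal O(1)\|z^k\|^2$, the lemma follows. ∎

*Proof of Theorem 6.1(b).* We construct an invertible square submatrix that has a simple singular value with $\mathcal I>0$. There are two cases.

*The system (13) has no solution.* Solving it on a spanning forest shows that $\mathcal G$ has a simple cycle $j_1,i_1,\dots,j_L,i_L$, with $j_{L+1}=j_1$, such that
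$$
\delta_*=\sum_{l=1}^L(\delta_{i_lj_l}-\delta_{i_lj_{l+1}})\ne0 .
$$
Set $(A_0)_{i_lj_l}=1+t$ and $(A_0)_{i_lj_{l+1}}=-1$. At $t=0$ the kernel is one-dimensional. For small $t\ne0$, the smallest singular value is simple and equals $|t|$, with $x=\mathbf 1/\sqrt L$ and $y=\operatorname{sign}(t)\mathbf 1/\sqrt L$. Thus $\mathcal I=-t\delta_*/L+\mathcal O(t^2)$, which is positive for small $t$ of the appropriate sign.

*The system is solvable, but no solution obeys the bounds.* On a connected component, we may add a constant to the primal $a_j$ and subtract it from the dual $a_i$. Some component must therefore contain a primal $j$ and a dual $i$ with
$$
a_i+a_j+\tfrac12(w_i+w_j)<0 .
$$
Take a simple path $j=j_1,i_1,\dots,j_L,i_L=i$. Set $(A_0)_{i_lj_l}=t>0$, and set $(A_0)_{i_lj_{l+1}}=1$ for $l<L$. For small $t$, the smallest singular value $\sigma$ is positive and simple. As $t\to0$, its singular vectors tend, up to sign, to the coordinate vectors of $j$ and $i$. By (13), the sum in (15) equals
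$$
\sigma\Big(\sum_{j'}a_{j'}x_{j'}^2+\sum_{i'}a_{i'}y_{i'}^2\Big).
$$
Hence $\mathcal I/\sigma^2\to-(a_i+a_j)-\frac12(w_i+w_j)>0$.

In both cases the support contains all diagonal positions $(i_l,j_l)$. The product of $\det A_0$ and the discriminant of $A_0^\top A_0$ is thus a nonzero polynomial in the allowed entries. A small perturbation makes the singular values distinct and, by continuity, keeps $\mathcal I>0$. Lemma 6.3 applies. ∎

## 7 Examples

### 7.1 Independent and correlated draws

Suppose each round draws a primal block $j$ and then a dual block $i$, with joint law $p_jq_iW_{ij}$ and marginals $p,q$, independently of earlier rounds. Then $P_{ji}=q_iW_{ij}$ and $P_{ij}=p_j$. Direct calculation gives
$$
w_j=\frac2{p_j},\qquad w_i=\frac2{q_i},\qquad t_{ij}=\frac2{p_j}-1,\qquad t_{ji}=1+\frac2{q_i}-2W_{ij}.
$$
The sum rule becomes
$$
W_{ij}\theta_{ji}+\theta_{ij}=\frac1{p_j}+\frac1{q_i}-W_{ij}.
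$$
For independent draws, $W=1$, and the DSPDHG weights $\theta_{ji}=1/p_j-1$, $\theta_{ij}=1/q_i$ solve this equation.

Theorem 6.1 also shows how far these weights can be lowered. Keep $W=1$, let $\mathcal G$ be complete bipartite, and use $\theta_{ji}=\theta_j^x$ and $\theta_{ij}=\theta_i^y$. The method is stable for small steps if
$$
\theta_j^x+\theta_i^y>\frac1{2p_j}+\frac1{2q_i}-1\qquad\text{for all }i,j .
$$
It is unstable on some problem if the reverse strict inequality holds for one pair. For $m=n=1$, this is the threshold $\theta>0$ of [3, 16].

### 7.2 Random walk on the coupling graph

Let $\mathcal G$ be connected, with $|\mathcal G|$ edges and maximum degree $d$, and let $P$ be its simple random walk. Then $\pi_v=\deg(v)/(2|\mathcal G|)$ and $C_{uv}=2|\mathcal G|R_{uv}$, where $R_{uv}$ is the effective resistance with unit edge resistances [8]. The sum rule reads
$$
\theta_{uv}+\theta_{vu}=\deg(u)\deg(v)\,R_{uv}.
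$$
Since $R_{uv}\le1$ on edges, $\nu\le d$. Put $\Lambda=\max\|A_{ij}\|$ and take $\tau_v=\tau$. Then $C_{uv}\beta_{uv}\le d\Lambda\tau$, so the step-size conditions hold with
$$
\tau=\frac1{4d^2\Lambda}\quad\text{for Rule I},\qquad\tau=\frac1{8d^3\Lambda}\quad\text{for Rule II}.
$$
Let $R_{\max}=\max_{u,v}R_{uv}$. By (F2), $w_v\le C_{uv}$ for $u\ne v$, and so $\chi\le dR_{\max}$. If $z^0$, $z^\star$ and $\mathcal B$ lie in a Euclidean ball of radius one, (11) gives
$$
\mathbb E\,G_{\mathcal B}(Z^K)=\mathcal O_d\big(N\sqrt{R_{\max}}\,\Lambda/K\big).
$$
The resistance $R_{\max}$ is bounded on expanders and cubic grids, is $\mathcal O(\log N)$ on square grids, and is always less than $N$ [8].

For comparison, take $m=n$, one block per side, and equal primal and dual step sizes in [17]. The condition there requires $\tau<1/(N\Lambda)$, and the resulting bound is of order $N^2\Lambda/K$. After the cover time, the walk thus improves the bound by a factor of order between $\sqrt N$ and $N$. When $R_{\max}$ is bounded, it matches the order of the block-update count of deterministic PDHG, even though the walk may mix slowly.

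## 8 Conclusion

The extrapolation weights of DSPDHG are one instance of a commute-time sum rule. This rule extends the method to every irreducible Markov sampling with local step sizes, and Rule II realizes it without computing commute times. Theorem 6.1 describes how far stable weights can depart from it.

The analysis treats one block per iteration, and the instability in Theorem 6.1(b) is in mean square. We have not decided the boundary case $a_v=-1/(2\pi_v)$ in general, nor whether the factor $\sqrt\chi$ in (11) is necessary.

## References

1. A. Alacaoglu, O. Fercoq, V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. *SIAM J. Optim.* 32, 2022.
2. D. Aldous, J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Monograph, 2002.
3. S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.
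4. A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
5. A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.
6. A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.* 28, 2018.
7. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
8. A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Comput. Complexity* 6, 1996.
9. P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* 25, 2015.
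10. M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023. arXiv:2302.14428.
11. O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open J. Math. Optim.* 4, 2023.
12. E. Yazdandoost Hamedani, A. Jalilzadeh, N. S. Aybat. A randomized block-coordinate primal-dual method for large-scale stochastic saddle point problems. arXiv:1907.03886.
13. B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.
14. X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, W. Yin. Walkman: a communication-efficient random-walk algorithm for decentralized optimization. *IEEE Trans. Signal Process.* 68, 2020.
15. T. Sun, Y. Sun, Y. Xu, W. Yin. Markov chain block coordinate descent. arXiv:1811.08990.
16. M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.
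17. Y. Xiao, H. Liu. On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883, 2026.
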